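# Dominance guarantees for above-average solutions of parity equations of equal length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Twitto showed that in MAX E$r$-SAT a solution at least as good as the average may dominate only a fraction of the solution space that is exponentially small in $r$. He asked for which problems being above average forces large dominance. We study this question for weighted MAX E$r$-LIN, where the input consists of $m$ linear equations modulo 2, each in exactly $r$ variables. For arbitrary positive weights, we prove that every above-average solution has dominance ratio at least $m^{-o(1)}/r$. The best earlier bounds known to us in these parameters are $e^{-r}/4$ and $1/(m+1)$. When $r\ge2$ is a power of two and $m\ge 2r-1$, our bound is optimal up to the factor $m^{o(1)}$. The equal lengths matter: if lengths may differ by one percent, the ratio can fall to $2/(m+1)$ with equations of length $O(\log m)$.

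*Keywords:* Combinatorial optimization; Domination analysis; Linear equations modulo 2; Rademacher chaos; Martingales

## 1. Introduction

Domination analysis judges a heuristic by the rank of its output among all solutions. The *dominance ratio* of a solution is the fraction of solutions that are no better than it. Many basic heuristics, such as the method of conditional expectations, return a solution at least as good as the average one. It is natural to ask what rank this guarantees.

For the asymmetric travelling salesman problem on $n\ne6$ cities, it guarantees ratio $1/(n-1)$ [10]. Twitto [20] showed that satisfiability behaves very differently. Johnson's algorithm always returns an above-average assignment, yet in MAX E$r$-SAT this assignment may have ratio only $(r+1)2^{-r}$. He asked which problems resemble the first example and which resemble the second.

We consider MAX E$r$-LIN, in which clauses are replaced by parity equations. The known estimates for this problem also decay exponentially in $r$, until they reach the elementary bound $1/(m+1)$ for systems of $m$ equations. We prove that the ratio is always at least $m^{-o(1)}/r$, and show that the factor $1/r$ is needed when $r$ is a power of two. For instance, with equations of length $\lceil\log_2m\rceil$, the guarantee rises from $1/(m+1)$ to $m^{-o(1)}$.

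The result is a statement about the sign of a homogeneous polynomial on the discrete cube. Such a polynomial may take enormous values on very rare sets, so its moments can say little about its typical sign. We therefore follow the polynomial along a random walk and compare its values with a local scale.

Section 1.1 reviews earlier work, and Section 1.2 fixes terminology. The results are stated in Section 2 and proved in Section 3. Section 4 describes what remains open.

### 1.1. Previous work

Glover and Punnen [7] asked how many tours a polynomial-time TSP heuristic can dominate. Bounds for above-average tours appear in [10,19]. See [16] for their earlier history and for later algorithms. Gutin, Vainshtein and Yeo [9] carried domination analysis over to other problems, including cuts and satisfiability.

Alon, Gutin and Krivelevich [1] used fourth moments to obtain ratio $2^{-O(r)}$ for MAX $r$-SAT. More generally, a nonconstant polynomial of degree $r$ on the cube lies below its mean with probability at least $e^{-2r}/4$ [18, Theorem 9.24]. For homogeneous polynomials, Ivanisvili and Tkocz [13] proved that $\|f\|_2\le e^{r/2}\|f\|_1$. By the Cauchy–Schwarz inequality, this gives ratio $e^{-r}/4$ for MAX E$r$-LIN. Further moment comparisons can be found in [5,14]. If every variable occurs in at most $d$ equations, a fourth-moment inequality of Gutin and Yeo [11] gives ratio $\Omega(1/d)$.

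A better comparison of $\|f\|_2$ with $\|f\|_1$ cannot yield our result. The homogeneous polynomial $\prod_{i=1}^r(x_{2i-1}+x_{2i})$ has $m=2^r$ monomials and satisfies $\|f\|_2^2=m\|f\|_1^2$.

Grover [8] observed that many centred objective functions are eigenfunctions of a neighbourhood graph, and that their local optima are consequently above average. We use the same eigenfunction identity. The corresponding question on manifolds concerns the relative volumes of the sets where a Laplace eigenfunction is positive and negative [4,17]. For sign patterns of graph eigenfunctions, see [2].

Our proof uses three classical tools: degree reduction by random restriction, in the spirit of [6], Bonami's inequality [3], and a first-passage argument of Hoffmann-Jørgensen [12]. The bad instances for Johnson's algorithm are obtained by composing Twitto's instance [20] with a linear code.

### 1.2. Definitions

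Consider the problem of maximizing a function $w$ on a finite set $\Omega$. Expectations over $\Omega$ refer to the uniform distribution.

**Definition 1.1.** The *dominance ratio* of $x\in\Omega$ is $|\{y\in\Omega:w(y)\le w(x)\}|/|\Omega|$. The solution $x$ is *above average* if $w(x)\ge \mathbb Ew$.

Thus every above-average solution has ratio at least $\Pr(w\le\mathbb Ew)$.

**Definition 1.2.** For $S\subseteq[n]$ and $x\in\{-1,1\}^n$, put $\chi_S(x)=\prod_{i\in S}x_i$. A polynomial $\sum_Sc_S\chi_S$ is *homogeneous of degree $r$* if $c_S=0$ whenever $|S|\ne r$.

## 2. Main results

An instance of weighted MAX LIN is a list of equations $\chi_{S_j}(x)=b_j$, where $S_j\ne\emptyset$ and $b_j\in\{-1,1\}$, each with a positive real weight. The goal is to maximize the total weight of the satisfied equations. The *length* of an equation is $|S_j|$. In MAX E$r$-LIN, all lengths equal $r$.

Following [20], by *Johnson's algorithm* [15] we mean the method of conditional expectations. It fixes $x_1,x_2,\dots$ in turn, maximizing the conditional expectation of the objective, and chooses $+1$ in case of a tie. Its output is above average. In MAX E$r$-LIN, so is every solution that no single flip improves (see (3.1) below). Our main theorem therefore applies to both heuristics.

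**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $r\ge1$ and $m\ge3$. In every instance of weighted MAX E$r$-LIN with at most $m$ equations, every above-average solution has dominance ratio at least*
$$\frac1r\exp\left(-C\sqrt{\ln m\,\ln\ln m}\right).$$
*The same quantity is a lower bound on $\Pr(f\le0)$ for every real homogeneous polynomial $f$ of degree $r$ on $\{-1,1\}^n$ with at most $m$ monomials.*

The bound does not depend on the weights or on the number of variables. Its content lies in even $r$, since for odd $r$ the symmetry $x\mapsto-x$ gives ratio $1/2$.

The same symmetry allows us to add any number of equations of arbitrary odd lengths, at the cost of a factor of two. Indeed, if $f$ is even, $h$ is odd and $f(x)\le0$, then $f+h$ is nonpositive at $x$ or at $-x$.

The next theorem shows that the dependence on $r$ is correct along the powers of two.

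**Theorem 2.2.** *Let $r\ge2$ be a power of two. There is an instance of weighted MAX E$r$-LIN with $2r-1$ variables and at most $2r-1$ equations in which an above-average solution has dominance ratio $1/r$. There is another such instance on which the output of Johnson's algorithm has ratio $(2+\log_2r)/(2r)$.*

Nearly equal lengths do not suffice for Theorem 2.1.

**Theorem 2.3.** *Let $0<\gamma\le1$ and $m=2^\kappa-1$, where $\kappa\ge2$ is an integer. There is an instance of weighted MAX LIN with at most $m$ equations, whose lengths are $O(\gamma^{-2}\log m)$ and lie within a factor $1+\gamma$ of one another, in which an above-average solution has dominance ratio $2/(m+1)$. There is another such instance on which the output of Johnson's algorithm has ratio $(\kappa+1)/(m+1)$.*

For very dense systems, a much simpler argument gives a bound in terms of $n$. It applies to every eigenfunction objective on a regular neighbourhood graph.

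**Theorem 2.4.** *Let $G$ be a finite $D$-regular graph with $D\ge1$. Suppose that a real function $f$ satisfies $\sum_{y\sim x}f(y)=\lambda Df(x)$ at every vertex $x$, where $\lambda<1$. Then*
$$\Pr(f\le0)\ge\frac{1-\lambda}{(2-\lambda)(D+1)}.$$
*In particular, every above-average solution of weighted MAX E$r$-LIN on $n$ variables has dominance ratio at least $2r/((n+2r)(n+1))$.*

Thus, for every $r$, Johnson's algorithm dominates $\Omega(2^n/n^2)$ solutions of MAX E$r$-LIN. For MAXSAT, the corresponding number is $n+1$ [20].

## 3. Proofs

Subtracting the mean from the objective of a MAX E$r$-LIN instance with at most $m$ equations gives a homogeneous polynomial $f$ of degree $r$ with at most $m$ monomials. It therefore suffices to prove the second assertion of Theorem 2.1.

Let $x^i$ denote $x$ with coordinate $i$ flipped, and put $\Delta_i(x)=f(x^i)-f(x)$. Each monomial changes sign under exactly $r$ single flips, so
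$$\sum_{i=1}^n\Delta_i(x)=-2rf(x).\tag{3.1}$$

The idea of the proof is as follows. By (3.1), the expected value of $f$ decays at rate $r$ along a random walk. If $f$ were always positive, Markov's inequality would force its value to decrease with high probability. This is impossible for a stationary reversible walk. The difficulty is that rare, very negative values could account for the decay without ever being visited. We show that this cannot happen if $\Pr(f\le0)$ is too small.

We use Bonami's inequality [3] (see [18, Theorem 9.21]): if $g$ has degree at most $k$ on a cube and $q\ge2$, then
$$\|g\|_q\le(q-1)^{k/2}\|g\|_2.\tag{3.2}$$
Taking $q=4$ and applying the Paley–Zygmund inequality to $g^2$ gives
$$\Pr\left(|g|\ge\tfrac12\|g\|_2\right)\ge\tfrac12\,9^{-k}.\tag{3.3}$$

We also need the following standard averaging bound.

**Lemma 3.1.** *If $f$ has mean zero and at most $m$ monomials, then $\Pr(f\le0)\ge1/(m+1)$.*

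**Proof.** The vector formed by the monomials of $f$ has mean zero. By Carathéodory's theorem, zero is a convex combination of its values at some points $a_0,\dots,a_m$, with coefficients $\alpha_0,\dots,\alpha_m$. Hence $\sum_j\alpha_jf(xa_j)=0$ for every $x$, where products are coordinatewise. So $m+1$ translates of $\{f\le0\}$ cover the cube. $\square$

By Lemma 3.1, we may assume that $m$ exceeds a large absolute constant and that $r\le m$. We may also assume that $f\not\equiv0$. Deleting unused variables gives $n\le m^2$. A small generic perturbation of the nonzero coefficients keeps all positive values positive and removes all zeros. We thus assume that $f$ vanishes nowhere.

Set
$$L=\sqrt{\ln m\,\ln\ln m},\qquad k=\lceil12\ln m/L\rceil,\qquad q=\lceil11\ln m\rceil,\qquad\theta=m^{-10},$$
$$A=2e\sqrt k\,q^{k/2},\qquad V=2\ln(e/\theta),\qquad Q=\lceil A+100e^L\rceil,$$
$$\varepsilon=Q^{-6},\qquad N=Q^{30},\qquad p=\frac{100}{rQN},\qquad t=1-(1-p)^N.$$
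Then $Q=e^{O(L)}=m^{o(1)}$. For large $m$, each of $A$, $9^k$, $V$, $k^4$ and $k\ln^2m$ is at most $Q$. Moreover,
$$Np/2\le t\le Np,\qquad rt\le e^{-L},\qquad 1/t\le rQ.$$
All implicit constants below are absolute. Until the end of the proof of Theorem 2.1, suppose for a contradiction that
$$\delta:=\Pr(f<0)\le Q^{-50}/r.\tag{3.4}$$

For $J\subseteq[n]$, the *subcube* $(J,x)$ consists of the points that agree with $x$ outside $J$. Our local scale $H(J,x)>0$ is the root mean square of $f$ on this subcube. Put
$$\Gamma(J,x)=\Big(\sum_{i\in J}\Delta_i(x)^2\Big)^{1/2}.$$
Call $J$ *light* if it contains at most $k$ variables of each monomial of $f$. The restriction of $f$ to the subcube then has degree at most $k$.

Writing $H=H(J,x)$, call the pair $(J,x)$ *typical* if:

- **(a)** $J$ is light, $|f(x)|\le AH$ and $\Gamma(J,x)\le AH$;
- **(b)** $\sum_{i=1}^n\min\{1,\Delta_i(x)^2/(AH)^2\}\le V/t$;
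- **(c)** $f(x)>0$, and $f(x^i)\ge-\varepsilon H$ for every $i\in[n]$.

Conditions (b) and (c) involve all neighbours of $x$, including those outside the subcube.

**Lemma 3.2.** *Let $x$ be uniform. Independently, let $J$ contain each index independently with probability $t$. Then (a) and (b) hold with probability at least $1-2\theta$, and $(J,x)$ is typical with probability at least $1-Q^{-34}$.*

**Proof.** The probability that $J$ is not light is at most $m(rt)^{k+1}\le m^{-11}$. On a subcube with $J$ light, Parseval's identity gives $\sum_{i\in J}\|\Delta_i\|_2^2\le4kH^2$. By (3.2) and the triangle inequality in $L^{q/2}$, both $f$ and $\Gamma$ have $L^q$ norm at most $AH/e$ on that subcube. Each therefore exceeds $AH$ in absolute value with probability at most $e^{-q}\le m^{-11}$. So (a) fails with probability at most $\theta$.

For (b), fix $x$ and consider the continuous nonincreasing function
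$$\phi(u)=t\sum_i\min\{1,\Delta_i(x)^2/u^2\},\qquad u>0.$$
If $\phi\le V$ everywhere, there is nothing to prove. Otherwise choose $\ell$ with $\phi(\ell)=V$, and let $U=\sum_{i\in J}\min\{1,\Delta_i(x)^2/\ell^2\}$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,
$$\Pr(\Gamma\le\ell)\le\Pr(U\le1)\le e\,\mathbb Ee^{-U}\le e^{1-V/2}=\theta.$$
If $\ell<\Gamma\le AH$, then (b) holds. This proves the first assertion.

If $f(x)>0$ and (c) fails, then some $i$ satisfies $f(x^i)<0$ and $|\Delta_i(x)|>\varepsilon H(J,x)$. Let $W$ be the expected number of indices with these two properties. Substitute $y=x^i$ and define
$$h_i(J,y)=\min\{H(J\cup\{i\},y),\,H(J\setminus\{i\},y^i)\}.$$
This is at most $H(J,x)$ and does not depend on whether $i\in J$. Hence
$$W\le\frac1t\,\mathbb E\Big[\mathbf 1_{\{f(y)<0\}}\,\#\{i\in J:|\Delta_i(y)|>\varepsilon h_i(J,y)\}\Big].\tag{3.5}$$

Suppose that $(J,y)$ satisfies (a), and put $H=H(J,y)$. For $i\in J$, write the restriction of $f$ to this subcube as $a_i+x_ib_i$, where $a_i$ and $b_i$ do not involve $x_i$. Then
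$$H^2=\|a_i\|_2^2+\|b_i\|_2^2,\qquad\sum_{i\in J}\|b_i\|_2^2\le kH^2.$$
At most $16k$ indices have $\|b_i\|_2>H/4$. All others satisfy $h_i\ge\|a_i\|_2-\|b_i\|_2\ge H/2$. Since $\Gamma\le AH$, the count in (3.5) is at most $16k+4A^2/\varepsilon^2\le5A^2/\varepsilon^2$.

When (a) fails, the count is at most $n$. By (3.4),
$$W\le rQ\,(5A^2\varepsilon^{-2}\delta+n\theta)\le5Q^{-35}+Qm^{-7}.$$
The pair is not typical with probability at most $2\theta+\delta+W\le Q^{-34}$. $\square$

We now define the walk. Start from a uniform point $x_{-N}$. At each step, resample every coordinate independently with probability $p$, and continue until time $QN$. In what follows, subscripts $s$ and $u$ on $x$ denote times.

Write $X_s=f(x_s)$, and let $\mathcal F_s$ be the history up to time $s$. Let $B_s$ be the set of coordinates that change in the step from $s$ to $s+1$. It contains each index independently with probability $p/2$ and is independent of $\mathcal F_s$.

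For $0\le j\le Q$, *block $j$* runs from time $(j-1)N$ to time $jN$. Let $J_j$ be the set of coordinates resampled during this block. The scale $H_j=H(J_j,x_s)$ is the same at all times $s$ of the block. At each such time, $(J_j,x_s)$ has the distribution in Lemma 3.2.

The next lemma says that the increments of $X_s$ are almost sums of single-flip increments. Put
$$\rho_s=X_{s+1}-X_s-\sum_{i\in B_s}\Delta_i(x_s).$$

**Lemma 3.3.** *With probability $1-O(Q^{-3})$, for all $1\le j\le Q$ and $(j-1)N\le s\le jN$,*
$$\Big|\sum_{u=(j-1)N}^{s-1}\rho_u\Big|\le Q^{-7}AH_j.\tag{3.6}$$

**Proof.** Fix a block. Condition on a light set $J_j$ and on the coordinates outside it, and write the restriction of $f$ as $\sum_Sg_S\chi_S$.

The contribution of $\chi_S$ to $\rho_u$ is $\chi_S(x_u)((-1)^b-1+2b)$, where $b=|S\cap B_u|$. Its absolute value is at most $4\binom b2$. Let $T_{ii'}$ be the number of steps in the block at which both $i$ and $i'$ are resampled. Define
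$$\mu_S=4\sum_{\{i,i'\}\subseteq S}T_{ii'},\qquad\Theta^2=\sum_Sg_S^2\mu_S^2.$$
Unconditionally, $T_{ii'}$ is binomial with parameters $N$ and $p^2$. For distinct $i,i'\in J_j$, it follows that
$$\mathbb E[T_{ii'}^2\mid J_j]\le2Np^2/t^2\le8/N.$$
The conditional mean of $\Theta^2$ is therefore at most $32k^4H_j^2/N$. So $\Theta>Q^{-7}H_j$ with probability $O(Q^{-15})$.

Now condition also on all resampling sets and flip sets in the block. The starting point of the block is still uniform on the subcube. Each sum in (3.6) is a polynomial in that point, of degree at most $k$ and $L^2$ norm at most $\Theta$. By (3.2), it exceeds $A\Theta$ in absolute value with probability at most $\theta$. A union bound over blocks and times, including the event that some $J_j$ is not light, completes the proof. $\square$

Because the weights are arbitrary, the scales could in principle range over very many orders of magnitude. We first obtain a crude bound on their range along the walk.

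**Lemma 3.4.** *With probability $1-O(Q^{-3})$,*
$$|\ln(H_j/H_0)|\le2Q^3\qquad\text{for all }1\le j\le Q.\tag{3.7}$$

**Proof.** Encode a subcube by a word in $\{+,-,*\}^n$, with stars in the free coordinates. Let $\omega$ and $\omega'$ encode the subcubes of blocks $0$ and $j$. The pairs $(\omega_i,\omega_i')$ are independent, and each is exchangeable. The two symbols in a pair differ with probability at most $(Q+1)t$.

For every complex function $\psi$ on words,
$$\mathbb E|\psi(\omega)-\psi(\omega')|^2\le\sum_i\mathbb E|\psi(\omega)-\psi(\omega^{[i]})|^2,\tag{3.8}$$
where $\omega^{[i]}$ is $\omega$ with its $i$th symbol replaced by $\omega_i'$. Indeed, the one-coordinate transition operators are commuting self-adjoint contractions. In a common eigenbasis, (3.8) reduces to $1-\prod_i\lambda_i\le\sum_i(1-\lambda_i)$ for $\lambda_i\in[-1,1]$.

Fix all symbols except the $i$th, and let $H_+,H_-,H_*$ be the three possible scales. Call $i$ *abrupt* if one of $H_+,H_-$ exceeds $m^3$ times the other. We claim that
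$$t\sum_i\Pr(i\text{ is abrupt})=O(Q^{-32}).\tag{3.9}$$

To prove this, take $(J,x)$ as in Lemma 3.2, and let $I$ be the set of indices with $|f(x^i)|>m^3H(J,x)/2$. Condition on the symbols other than the $i$th. Suppose that they make $i$ abrupt and $J\setminus\{i\}$ light. With probability at least $1/4$, we have $i\notin J$ and coordinate $i$ has the sign with the smaller scale. Applying (3.3) on the opposite subcube gives
$$\Pr(i\text{ is abrupt})\le8\cdot9^k\Pr(i\in I)+\theta.$$

For a typical pair, $\sum_if(x^i)=(n-2r)f(x)\le nAH$, and each summand is at least $-\varepsilon H$. Every summand then has absolute value at most $n(A+1)H\le m^3H/2$, so $I$ is empty. Even without (c), conditions (a) and (b) give $|I|\le V/t$. Therefore
$$\mathbb E|I|\le Q^{-34}V/t+2\theta n,$$
and (3.9) follows.

Next, write the restriction of $f$ with a star in coordinate $i$ as $a+x_ib$, and put $\iota_i=\|b\|_2^2/H_*^2$. Parseval's identity gives
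$$t\sum_i\mathbb E\iota_i=\mathbb E\sum_{i\in J}\iota_i\le k+r\theta\le k+1.\tag{3.10}$$
Also $H_\pm^2/H_*^2=1\pm c$, where $|c|\le2\sqrt{\iota_i}$. If $|c|\le1/2$, then $|\ln(H_\pm/H_*)|\le|c|$. If $|c|>1/2$ and $i$ is not abrupt, then $|\ln(H_\pm/H_*)|\le3\ln m\le6|c|\ln m$. Thus every index that is not abrupt satisfies
$$\ln^2(H_\pm/H_*)\le144\,\iota_i\ln^2m.\tag{3.11}$$

Apply (3.8) to $\psi=\exp(\sqrt{-1}\,\xi\ln H)$, where $0\le\xi\le Q^{-3}$. With the other symbols fixed, the $i$th term is at most
$$2(Q+1)t\,\big(|\psi_+-\psi_*|^2+|\psi_--\psi_*|^2\big).$$
By (3.9)–(3.11), the right side of (3.8) is
$$O\big(Q\cdot Q^{-6}k\ln^2m+Q^{-31}\big)=O(Q^{-4}).$$

If $|y|\ge2Q^3$, the average of $|e^{\sqrt{-1}\,\xi y}-1|^2$ over $\xi\in[0,Q^{-3}]$ is at least $1$. Hence the inequality in (3.7) fails for a given $j$ with probability $O(Q^{-4})$. Now sum over $j$. $\square$

Let $\mathcal G$ be the event that (3.6) and (3.7) hold and that $(J_j,x_s)$ is typical for all $1\le j\le Q$ and $(j-1)N\le s\le jN$. Lemmas 3.2–3.4 give
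$$\Pr(\mathcal G)=1-O(Q^{-3}).$$
The following lemma is our substitute for Markov's inequality.

**Lemma 3.5.** *Let $\Lambda,a>0$ be determined by $\mathcal F_0$. Let $\mathcal E$ be the event that $\mathcal G$ holds and, for some $1\le j\le Q$,*
$$A\max\{H_1,\dots,H_j\}\le\Lambda\qquad\text{and}\qquad X_{jN}+pr\sum_{s=0}^{jN-1}X_s\ge a.$$
*Then $\Pr(\mathcal E\mid\mathcal F_0)\le(|X_0|+5\varepsilon\Lambda)/a$.*

**Proof.** Condition on $\mathcal F_0$. We may assume that $X_0>0$, since otherwise $\mathcal G$ fails. Call a point $x$ *regular* if
$$0<f(x)\le\Lambda,\qquad\min_if(x^i)\ge-\varepsilon\Lambda,\qquad\sum_i\min\{1,\Delta_i(x)^2/\Lambda^2\}\le V/t.$$
If $(J,x)$ is typical and $AH(J,x)\le\Lambda$, then $x$ is regular. Define
$$d_{s,i}=\min\{\Delta_i(x_s),\Lambda\},\qquad Z_s=\sum_i\big(\mathbf 1_{\{i\in B_s\}}-p/2\big)d_{s,i},$$
$$Y_s=X_0+\varepsilon\Lambda+\sum_{u=0}^{s-1}Z_u.$$
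The process $(Y_s)$ is a martingale. Let $\tau$ be the first time $s\ge0$ at which $x_s$ is not regular, or $Y_s<X_s$, or $Y_s\ge a$, or $s=QN$.

Suppose that $\mathcal E$ holds with index $j$. All points up to time $jN$ are then regular. By (a), a coordinate flipped at a step $u<jN$ satisfies $|\Delta_i(x_u)|\le\Lambda$. Hence (3.1) gives
$$\sum_{i\in B_u}\Delta_i(x_u)=Z_u+\frac p2\sum_id_{u,i}\le Z_u-prX_u.$$
By (3.6), the accumulated remainder has absolute value at most $Q\cdot Q^{-7}\Lambda=\varepsilon\Lambda$. It follows that
$$Y_s\ge X_s+pr\sum_{u=0}^{s-1}X_u\qquad(0\le s\le jN).$$
Thus $\mathcal E$ implies $Y_\tau\ge a$.

It remains to bound $\mathbb EY_\tau^-$, where $y^-=\max\{-y,0\}$. Condition on $\mathcal F_s$, with $x_s$ regular. The $n$ summands of $Z_s$ are independent and centred. Since $p\le\varepsilon$, each is at least $-X_s-\varepsilon\Lambda$. Since $|d_{s,i}|\le\min\{|\Delta_i(x_s)|,2\Lambda\}$, their total variance $v$ satisfies
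$$v\le2pV\Lambda^2/t\le4V\Lambda^2/N.$$

Reveal the summands one at a time. For $X_s+Z_s+3\varepsilon\Lambda$ to be negative, some partial sum must fall below $-\varepsilon\Lambda$. By Kolmogorov's inequality, this has probability at most $v/(\varepsilon\Lambda)^2$. The first such partial sum is at least $-X_s-2\varepsilon\Lambda$.

Given the summands revealed up to that point, the sum $Z'$ of the remaining ones has second moment at most $v$. Also $(\varepsilon\Lambda+Z')^-\le (Z')^2/(4\varepsilon\Lambda)$. Consequently,
$$\mathbb E\big[(X_s+Z_s+3\varepsilon\Lambda)^-\mid\mathcal F_s\big]\le\frac{v^2}{4(\varepsilon\Lambda)^3}\le\frac{4V^2\Lambda}{\varepsilon^3N^2}.$$

We have $Y_0>0$. If $\tau=s+1$, then $x_s$ is regular and $Y_\tau\ge X_s+Z_s$. Summing over $s$ gives
$$\mathbb EY_\tau^-\le3\varepsilon\Lambda+QN\cdot\frac{4V^2\Lambda}{\varepsilon^3N^2}\le4\varepsilon\Lambda.$$
By optional stopping,
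$$a\Pr(Y_\tau\ge a)\le Y_0+\mathbb EY_\tau^-\le X_0+5\varepsilon\Lambda.\qquad\square$$

We can now replace the crude bound of Lemma 3.4 by a polynomial one. If the scale rose sharply, the value of $f$ would rise with it reasonably often, and Lemma 3.5 forbids this.

**Lemma 3.6.** *With probability $1-O(Q^{-1})$, we have $H_j\le Q^2|X_0|$ for all $1\le j\le Q$.*

**Proof.** Let $j^*$ be the first index that violates the inequality, if there is one. Let $\mathcal R$ be the event that $j^*$ exists and $|X_{j^*N}|\ge H_{j^*}/2$.

The event $\{j^*=j\}$ is determined by $\mathcal F_{(j-1)N}$ and $J_j$. Given these, $x_{jN}$ is uniform on the subcube of block $j$. By (3.3),
$$\Pr(j^*\text{ exists})\le2\cdot9^k\Pr(\mathcal R)+Q\theta.\tag{3.12}$$

On $\mathcal R\cap\mathcal G$, choose the integer $h$ with $e^{h-1}H_0<H_{j^*}\le e^hH_0$. Then
$$|h|\le2Q^3+1,\qquad e^hH_0>Q^2|X_0|.\tag{3.13}$$
Moreover, $H_{j^*}$ is the largest of $H_1,\dots,H_{j^*}$, and all $X_s$ with $s\ge0$ are positive. So the event of Lemma 3.5 occurs with $\Lambda=Ae^hH_0$ and $a=e^{h-1}H_0/2$.

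The set of integers satisfying (3.13) is determined by $\mathcal F_0$. Summing over this set,
$$\Pr(\mathcal R\cap\mathcal G\mid\mathcal F_0)\le\sum_h\Big(\frac{2e|X_0|}{e^hH_0}+10eA\varepsilon\Big)=O(Q^{-2}+Q^3A\varepsilon)=O(Q^{-2}).$$
Thus $\Pr(\mathcal R)=O(Q^{-2})$. The lemma follows from (3.12) and $9^k\le Q$. $\square$

**Proof of Theorem 2.1.** Apply Lemma 3.5 with $\Lambda=AQ^2|X_0|$ and $a=10|X_0|$, and combine it with Lemma 3.6. With probability at least $0.9-O(Q^{-1})$, the event $\mathcal G$ holds and
$$pr\sum_{s=0}^{QN-1}X_s<10X_0.$$
Since $prQN=100$, the positive numbers $X_0,\dots,X_{QN-1}$ then have average less than $X_0/10$. At least nine tenths of them are smaller than $X_0$. Therefore
$$\frac1{QN}\sum_{s=0}^{QN-1}\Pr(X_s<X_0)\ge0.81-O(Q^{-1})>\frac12.$$

However, $(x_0,x_s)$ and $(x_s,x_0)$ have the same distribution, so each probability on the left is at most $1/2$. This contradiction refutes (3.4). Hence $\Pr(f\le0)>Q^{-50}/r=e^{-O(L)}/r$. $\square$

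Theorems 2.2 and 2.3 follow from a single construction.

**Lemma 3.7.** *Let $\mathcal C$ be a binary linear code of length $n$ and dimension $\kappa\ge2$. After renumbering coordinates, there are two weighted MAX LIN instances on $n$ variables, each with at most $2^\kappa-1$ equations, whose variable sets are supports of nonzero codewords. In the first, an above-average solution has dominance ratio $2^{1-\kappa}$. In the second, the output of Johnson's algorithm has ratio $(\kappa+1)2^{-\kappa}$.*

**Proof.** Choose a generator matrix whose last $\kappa$ columns form the identity. Let $z_j$ be the product of the variables in the support of row $j$. The vector $z=(z_1,\dots,z_\kappa)$ is uniform, even after the first $n-\kappa$ variables are fixed.

Every nonconstant monomial in $z$ equals $\chi_S(x)$ for the support $S$ of a nonzero codeword. Hence, for every real function $c$, the function $-c(z)$ is the objective of an instance of the required form, up to an additive constant.

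For the first instance, let $c$ equal $1$ at one point, $2^\kappa-1$ at another, and zero elsewhere. Its mean is $1$. A solution mapping to the first point is exactly average and has ratio $2^{1-\kappa}$.

For the second, we use the cost function of Twitto's instance [20]. Let $c(1,\dots,1)=1$. For $1\le j\le\kappa$, let $c$ equal $2^{\kappa-j}$ at the point whose first $j-1$ entries are $+1$ and whose other entries are $-1$. Let $c$ vanish elsewhere.

Given $z_1=\dots=z_{j-1}=1$, the conditional mean of $c$ is $1$ for either value of $z_j$. Johnson's algorithm therefore meets a tie at every step and returns the all-ones vector. Exactly $\kappa+1$ values of $z$ have cost at least $1$. $\square$

**Proof of Theorem 2.2.** Write $r=2^{\kappa-1}$. The simplex code of dimension $\kappa$ has length $2r-1$, and all its nonzero words have weight $r$. Apply Lemma 3.7. $\square$

**Proof of Theorem 2.3.** Take a uniformly random binary $\kappa\times n$ matrix with $n=\lceil18(\kappa+1)/\gamma^2\rceil$. By Hoeffding's inequality, a fixed nontrivial combination of its rows has weight outside $[(1-\gamma/3)n/2,\,(1+\gamma/3)n/2]$ with probability at most $2e^{-\kappa-1}$.

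By a union bound, some matrix has all these weights in the interval. It generates a code of dimension $\kappa$ whose nonzero weights differ by a factor of at most $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$. Apply Lemma 3.7. $\square$

**Proof of Theorem 2.4.** We use a Perron–Frobenius comparison of the kind standard in nodal domain theory [2]. Let $\Omega$ be the vertex set. Let $U$ consist of the vertices $x$ such that $f$ is positive at $x$ and at all its neighbours. Then
$$|\Omega\setminus U|\le(D+1)\,|\{f\le0\}|.$$

For $x\in U$, we have $\sum_{y\in U,\,y\sim x}f(y)/f(x)\le\lambda D$. Sum this over $U$. Each edge inside $U$ contributes $f(y)/f(x)+f(x)/f(y)\ge2$. Writing $e(U)$ for the number of these edges, we obtain
$$D|U|-D|\Omega\setminus U|\le2e(U)\le\lambda D|U|.$$
Thus $|\Omega\setminus U|\ge\frac{1-\lambda}{2-\lambda}|\Omega|$, which proves the first assertion. For MAX E$r$-LIN, identity (3.1) gives $D=n$ and $\lambda=1-2r/n$. $\square$

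## 4. Conclusion

For $m$ weighted parity equations of a common length $r$, being above average guarantees dominance ratio $m^{-o(1)}/r$. When $r\ge2$ is a power of two and $m\ge2r-1$, this determines the worst case up to a factor $m^{o(1)}$. No such guarantee holds for clauses of equal length, by Twitto's example, or for parity equations of nearly equal length.

We have not removed the dependence on $m$. The natural conjecture is that every homogeneous polynomial of degree $r$ on the cube is nonpositive with probability $\Omega(1/r)$. Theorem 2.4 confirms this when $n=O(r)$. It would also be interesting to treat systems with two different even lengths. Identity (3.1) is then unavailable, and we do not know whether a comparable guarantee holds.
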